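\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wn}[1]{\lVert#1\rVert_{*}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Real}{\mathfrak{R}}
\newcommand{\Param}{\mathfrak{P}}
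\newcommand{\tf}{\widetilde f}
\newcommand{\tg}{\widetilde g}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\bW}{\mathbf{W}}

\title{\bfseries A short proof that residual neural networks overcome the curse of
dimensionality for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mukhammadiev and Salimova showed that residual neural networks (ResNets) of size polynomial in the
dimension $d$ and in $\varepsilon^{-1}$ approximate solutions of semilinear heat equations to
$L^2$-accuracy $\varepsilon$, provided that the data have network approximations of polynomial
size. Their argument imports the convergence theorem for full-history multilevel Picard
approximations. We give a short self-contained proof. It rests on a two-term recursion: perform one
randomized Picard step, subtract a centered control variate formed from the last two iterates, and
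average a fixed number of independent copies. A single induction controls the iteration error, the
sampling error, and the error in the data. The proof needs fewer hypotheses than the original one.
For ridge-sum initial conditions with $J$ summands and sigmoidal activations, it also improves the
parameter bound $C_\xi d^{4+\xi}\varepsilon^{-(3+\xi)}$ to $3Jd+C_\xi\varepsilon^{-(3+\xi)}$, for
every $\xi>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem and the main result}

Grid-based methods for partial differential equations (PDEs) have a cost that is exponential in the
dimension, and one would like to know when neural networks escape this curse of dimensionality. We
consider this question for the equations
\begin{equation}\label{eq:pde}
  \partial_tu_d=\tfrac12\Delta_xu_d+f(u_d)\quad\text{on }(0,T)\times\R^d,
  \qquad u_d(0,\cdot)=g_d,
\end{equation}
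where $T\in(0,\infty)$ and the Lipschitz function $f\colon\R\to\R$ do not depend on $d$. By a
\emph{solution} we always mean one that belongs to
$C([0,T]\times\R^d,\R)\cap C^{1,2}((0,T]\times\R^d,\R)$ and grows at most polynomially in $x$,
uniformly in $t$. The growth constants may depend on $d$.

Mukhammadiev \& Salimova~\cite[Theorem~5.1]{MS} proved the following. If $f$ and $g_d$ are
suitably approximated by networks of polynomial size with a continuous activation $a$, then there
are ResNets $\Psi_{d,\varepsilon}$ whose parameter counts and realizations satisfy
\[
  \Param(\Psi_{d,\varepsilon})\le\eta d^\eta\varepsilon^{-\eta}
  \qquad\text{and}\qquad
  \norm{u_d(T,\cdot)-\Real_a\Psi_{d,\varepsilon}}_{L^2([0,1]^d)}\le\varepsilon,
\]
with $\eta$ independent of $d\in\N$ and $\varepsilon\in(0,1]$. For sigmoidal activations,
truncated nonlinearities, and sums of $J$ ridge functions as initial conditions, they obtained the
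explicit bound $C_\xi d^{4+\xi}\varepsilon^{-(3+\xi)}$ for every $\xi>0$.

The purpose of this article is a simpler proof of both statements. They are contained in
Theorem~\ref{thm:main} below, which has weaker hypotheses and the explicit bound
$3Jd+C_\xi\varepsilon^{-(3+\xi)}$. We use only textbook facts, the most advanced being It\^o's
formula. No result of the articles cited below is used as an input.

\subsection{Multilevel Picard methods and rigorous approximation results}

For linear PDEs, a network of polynomial size can be obtained by freezing a good sample of a Monte
Carlo estimator; see Grohs et al.~\cite{GHJW}. Hutzenthaler et al.~\cite{HJKN} carried this
strategy over to~\eqref{eq:pde} and ReLU networks, with the full-history multilevel Picard (MLP)
approximations of~\cite{EHJK,HJKNW} as estimators. The proof in~\cite{MS} follows that route. It
introduces the solution of a second equation, whose data are the network surrogates, and compares
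it with $u_d$ through a moment bound and a stability estimate. It then quotes the MLP convergence
theorem \cite[Theorem~3.5]{HJKNW} for the second equation and balances error against cost as the
number of levels and the branching parameter grow together. The reason why a polynomial size
suffices lies in the quoted theorem; see Giles et al.~\cite{GJW} for an abstract version.

Subsequent work also imports MLP error estimates. Neufeld \& Nguyen~\cite{NN} do so for ResNets and
gradient-dependent nonlinearities, and Liu \& Yang~\cite{LY} do so for symbolic expressions. Beretti
et al.~\cite{BDFJK} develop a different and considerably more elaborate Monte Carlo scheme for
gradient-dependent nonlinearities with Lipschitz derivative. Gradient dependence is not treated
here.

We replace the MLP approximation by the recursion
\begin{equation}\label{eq:intro-rec}
  U_{n+1}=\text{average of $m^2$ independent copies of }\;
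  \tPhi U_n-\big(\tPhi U_{n-1}-U_n\big),
\end{equation}
where $\tPhi$ is a one-sample Monte Carlo version of the Picard map and $m$ is a constant. The
bracket has mean zero, so it adds no bias. It also cancels the noise in $\tPhi U_n$, up to the
errors of $U_n$, $U_{n-1}$, and the data. Consequently each step multiplies the error bound by
$3/m$, down to the accuracy of the data, and multiplies the size bound by $3m^2$. The iterates are
compared directly with $u_d$. There is no second equation, no stability lemma, no sum over all
earlier levels, and no growing branching parameter.

The recursion~\eqref{eq:intro-rec} is a close relative of the MLP scheme: unrolling it gives a
multilevel sum whose terms are in general dependent. Telescoping over Picard iterates is the idea
of~\cite{EHJK}, and the uniformly sampled time and the measurement of errors along a Brownian path
come from~\cite{HJKNW}. Beck et al.~\cite{BJKK} use a fixed branching parameter in a full-history
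scheme for contractive Bellman equations. We obtain contractivity from the exponential weight of
Bielecki~\cite{Bielecki}. Updating an estimator by the difference of one random map at two
consecutive iterates is the SARAH device of Nguyen et al.~\cite{SARAH}; see Mou et al.~\cite{Mou}
for a related method for fixed points, and \cite[Section~2.1]{LW} for a recursive form of ordinary
multilevel Monte Carlo. Our contribution is the form~\eqref{eq:intro-rec} and the short analysis
that it permits, which we have not seen elsewhere.

\subsection{Residual networks and their approximation theory}

The architecture goes back to He et al.~\cite{He}, and Baggenstos \& Salimova~\cite{BS} proved
polynomial size bounds for it in the case of linear Kolmogorov PDEs. We take from~\cite{MS} the
idea that shortcuts can carry the spatial variable and a running sum, whatever the activation. In
\cite{MS,NN} the networks are built recursively by lifting them to larger state spaces. We instead
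reserve one coordinate for each nesting level from the start, in the spirit of the register model
of Kidger \& Lyons~\cite{KL}. Every evaluation of a surrogate is then one residual block.

The proof has three steps. Proposition~\ref{prop:error} bounds the error
of~\eqref{eq:intro-rec}. Lemma~\ref{lem:size} counts the evaluations of the surrogates in one
sample. Proposition~\ref{prop:repr} turns these evaluations into blocks. For the explicit bound we
also need a classical fact on sigmoidal approximation, Lemma~\ref{lem:1d}. The two standard lemmas
are proved in the appendices.

\section{Feedforward and residual networks}\label{sec:networks}

We use the network classes and parameter counts of~\cite{BS,MS} without change.

\paragraph{Notation conventions.}
We write $\N_0=\N\cup\{0\}$ and denote by $\norm{\cdot}$ the Euclidean norm, by
$\norm{\cdot}_\infty$ the supremum norm, and by $\TV(\phi)$ the total variation of $\phi$ on $\R$.
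The activation $a\in C(\R,\R)$ acts on vectors componentwise.

\begin{definition}[FNNs]\label{def:fnn}
A feedforward neural network (FNN) of architecture $(l_0,\dots,l_r)\in\N^{r+1}$, $r\in\N$, is a
tuple $\theta=(\Lambda_1,\dots,\Lambda_r)$ of affine maps $\Lambda_i\colon\R^{l_{i-1}}\to\R^{l_i}$.
Its realization and its parameter count are
\[
  \cR_a\theta=\Lambda_r\circ a\circ\Lambda_{r-1}\circ\dots\circ a\circ\Lambda_1,
  \qquad
  \cP(\theta)=\sum_{i=1}^rl_i(l_{i-1}+1).
\]
\end{definition}

\begin{definition}[ResNets]\label{def:resnet}
A residual block from $\R^i$ to $\R^j$ consists of a shortcut $\Gamma\in\R^{j\times i}$ and a
branch $\theta$, which is an FNN with input dimension $i$ and output dimension $j$. The block
computes $x\mapsto\Gamma x+(\cR_a\theta)(x)$ and has $ij+\cP(\theta)$ parameters. A ResNet $\Psi$
is a nonempty finite sequence of blocks with matching dimensions. Its realization $\Real_a\Psi$ is
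the composition of the maps computed by the blocks, and $\Param(\Psi)$ is the total number of their
parameters.
\end{definition}

All realizations are continuous. A linear map $\R^i\to\R^j$ is computed by one block with a zero
affine branch, which has $ij+j(i+1)\le3ij$ parameters.

\section{Semilinear heat equations and a two-term recursion}\label{sec:recursion}

No networks occur in this section. The functions $\tf$ and $\tg$ below will later be network
surrogates of the data.

\begin{setting}[The equation and its randomized Picard map]\label{set:pde}
Let $d\in\N$, $T,L\in(0,\infty)$, let $m\ge7$ be an integer, and put $\lambda=1/m$ and
$\beta=m^2L^2T$. Let $f,\tf\in C(\R,\R)$ with $\Lip(f)\le L$, let $g,\tg\in C(\R^d,\R)$ grow at most
polynomially, and let $u$ be a solution of~\eqref{eq:pde} with initial value $g$. For $t\in[0,T]$
let $\mu_t$ be the law of $X+\bW_{T-t}$, where $X$ is uniform on $[0,1]^d$ and $\bW$ is an
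independent standard Brownian motion in $\R^d$. Assume that $K\in[1,\infty)$ and
$\rho\in[0,\infty)$ satisfy
\begin{equation}\label{eq:Krho}
  \norm{g}_{L^2(\mu_0)}+T\abs{f(0)}\le K,
  \qquad
  \norm{g-\tg}_{L^2(\mu_0)}+T\norm{f-\tf}_\infty\le\rho.
\end{equation}
A \emph{field} is a jointly measurable random function $V\colon[0,T]\times\R^d\times\Omega\to\R$
for which $\E\abs{V(t,x)}^2$ grows at most polynomially in $x$, uniformly in $t$. On fields we have
the finite seminorm
\begin{equation}\label{eq:norm}
  \wn{V}=\sup_{t\in[0,T]}\Big(e^{-\beta t}\int_{\R^d}\E\abs{V(t,x)}^2\,\mu_t(dx)\Big)^{1/2}.
\end{equation}
Let $\tau$ be uniform on $[0,1]$, and let $Z$ be an independent standard normal vector in $\R^d$.
For a field $V$ independent of $(\tau,Z)$ put
\begin{equation}\label{eq:Phi}
  (\Phi V)(t,x)=g\big(x+\sqrt t\,Z\big)+t\,f\Big(V\big(\tau t,\,x+\sqrt{t-\tau t}\,Z\big)\Big),
\end{equation}
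and define $\tPhi V$ in the same way with $(\tf,\tg)$ in place of $(f,g)$.
\end{setting}

Since $f$ and $\tf$ grow at most linearly, $\Phi V$ and $\tPhi V$ are again fields. Expectations of
fields are taken pointwise in $(t,x)$, and $\wn{\E V}\le\wn{V}$ by Jensen's inequality. When $\Phi$
and $\tPhi$ occur several times in one formula, they use the \emph{same} pair $(\tau,Z)$, which is
independent of the whole collection of fields to which they are applied.

\begin{lemma}[The randomized Picard map]\label{lem:picard}
In Setting~\ref{set:pde}, let $(V,V')$ be a pair of fields independent of $(\tau,Z)$. Then
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item $\E\,\Phi u=u$,
\item $\wn{\Phi V-\Phi V'}\le\lambda\wn{V-V'}$,
\item $\wn{\Phi0}\le K$ and $\wn{\tPhi V-\Phi V}\le\rho$.
\end{enumerate}
\end{lemma}

Item~(i) is the Feynman--Kac formula, and the other two are direct computations; see
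Appendix~\ref{app:picard}.

We now define the approximations. Put $U_0=0$ and $U_1=\tPhi0$. For $n\ge1$, take a new pair
$(\tau,Z)$ independent of $(U_{n-1},U_n)$ and put
\begin{equation}\label{eq:rec}
  Y_n=U_n+\tPhi U_n-\tPhi U_{n-1},
  \qquad
  U_{n+1}=\frac1{m^2}\sum_{i=1}^{m^2}Y_n^{(i)},
\end{equation}
where the $Y_n^{(i)}$ are independent copies of $Y_n$. New variables and copies are realized on
additional factors of a product probability space.

\begin{proposition}[Error of the recursion]\label{prop:error}
In Setting~\ref{set:pde}, the errors $e_n=\wn{U_n-u}$ satisfy
\begin{equation}\label{eq:error}
  e_n\le mK(3/m)^n+2\rho\qquad(n\in\N_0).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Lemma~\ref{lem:picard} gives $\wn{u}\le\wn{\Phi u}\le K+\lambda\wn{u}$. Hence $e_0=\wn{u}\le2K$ and
$e_1\le\wn{\tPhi0}+\wn{u}\le3K+\rho$, which proves~\eqref{eq:error} for $n\in\{0,1\}$.

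Let $n\ge1$. By Lemma~\ref{lem:picard}(ii)--(iii),
\begin{equation}\label{eq:one-step}
  \wn{\tPhi U_j-\Phi u}\le\lambda e_j+\rho\qquad(j\in\{n-1,n\}).
\end{equation}
Taking expectations in~\eqref{eq:rec} shows that
$\E U_{n+1}-\E\,\tPhi U_n=\E U_n-\E\,\tPhi U_{n-1}$. The right-hand side is zero for $n=1$, and
therefore for all $n$. Together with Lemma~\ref{lem:picard}(i), this gives the first of the two
identities
\begin{equation}\label{eq:two}
\begin{aligned}
  \E Y_n-u&=\E\big[\tPhi U_n-\Phi u\big],\\
  Y_n-u&=(U_n-u)+(\tPhi U_n-\Phi u)-(\tPhi U_{n-1}-\Phi u);
\end{aligned}
\end{equation}
the second is the definition of $Y_n$. At each point $(t,x)$, the independence of the copies yields
\[
  \E\abs{U_{n+1}-u}^2=\abs{\E Y_n-u}^2+\lambda^2\operatorname{Var}(Y_n)
  \le\abs{\E Y_n-u}^2+\lambda^2\,\E\abs{Y_n-u}^2 .
\]
By~\eqref{eq:one-step} and~\eqref{eq:two} we obtain
\[
  e_{n+1}\le\wn{\E Y_n-u}+\lambda\wn{Y_n-u}
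  \le(\lambda e_n+\rho)+\lambda\big(e_n+\lambda e_n+\lambda e_{n-1}+2\rho\big).
\]
Suppose that~\eqref{eq:error} holds for $n-1$ and $n$. With $r=mK(3\lambda)^{n-1}$ this means
$e_{n-1}\le r+2\rho$ and $e_n\le3\lambda r+2\rho$. Since $\lambda\le1/7$, it follows that
\[
  e_{n+1}\le(7+3\lambda)\lambda^2r+(1+6\lambda+4\lambda^2)\rho\le(3\lambda)^2r+2\rho,
\]
which is~\eqref{eq:error} for $n+1$.
\end{proof}

\section{ResNet representation of the iterates}\label{sec:repr}

We first state the hypothesis on the data and the lemma that supplies surrogates in the sigmoidal
case. We then bound the size of a sample of $U_n$ and realize it by a ResNet.

\begin{setting}[Network-representable data]\label{set:nn}
Let $a,f\in C(\R,\R)$ and $g_d\in C(\R^d,\R)$, $d\in\N$. Assume that there are
$\kappa,C_g\in(0,\infty)$ and FNNs $\mathfrak f_\delta$ and $\mathfrak g_{d,\delta}$, with scalar
output and with input dimensions $1$ and $d$, such that for all $d\in\N$, $\delta\in(0,1]$, and
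$x\in\R^d$,
\begin{gather}
  \norm{f-\cR_a\mathfrak f_\delta}_\infty\le\delta,\qquad
  \abs{g_d(x)-(\cR_a\mathfrak g_{d,\delta})(x)}\le C_g\delta d^\kappa(1+\norm x^\kappa),
  \label{eq:nn-acc}\\
  \cP(\mathfrak f_\delta)+\cP(\mathfrak g_{d,\delta})\le C_gd^\kappa\delta^{-\kappa}.
  \label{eq:nn-cost}
\end{gather}
\end{setting}

This is \cite[Setting~4.1]{MS} without its uniform Lipschitz and growth conditions on the
surrogates. Because we need no Lipschitz bound for $\tf$, the following version of a result of Gao
\& Xu~\cite{GX} suffices for both the nonlinearity and the ridge profiles. It is proved in
Appendix~\ref{app:1d}.

\begin{lemma}[One-dimensional sigmoidal approximation]\label{lem:1d}
Let $a\in C(\R,\R)$ have distinct finite limits at $-\infty$ and $+\infty$. There is
$C_a\in(0,\infty)$ such that, for every $\phi\in C(\R,\R)$ with $\TV(\phi)<\infty$ and every
$N\in\N$, some FNN $\theta$ of architecture $(1,2N,1)$ satisfies
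$\norm{\phi-\cR_a\theta}_\infty\le C_a\TV(\phi)/N$.
\end{lemma}

\subsection{The size recursion}

For $n,s\in\N_0$ we define the set $\cE(n,s)$ of functions on $\R^d$ that can be written with at
most $s$ evaluations of $\tf$ and $\tg$, nested at most $n$ deep. Put $\cE(0,s)=\{0\}$. For
$n\ge1$, let $\cE(n,s)$ consist of all functions
\begin{equation}\label{eq:expr}
  h(x)=\sum_{i=1}^{I}w_i\,\tg(x+b_i)+\sum_{j=1}^{I'}w_j'\,\tf\big(h_j(x)\big)
\end{equation}
with $I,I'\in\N_0$, $w_i,w'_j\in\R$, $b_i\in\R^d$, $h_j\in\cE(n-1,s_j)$, and
$I+\sum_j(1+s_j)\le s$. By induction on $n$, these sets increase with $n$ and $s$ and are invariant
under translations of $x$. They are closed under scalar multiplication, and
$\cE(n,s)+\cE(n,s')\subseteq\cE(n,s+s')$.

\begin{lemma}[Size of a sample]\label{lem:size}
In Setting~\ref{set:pde}, we have $U_n(t,\cdot,\omega)\in\cE(n,(3m^2)^n)$ for all $n\in\N_0$,
$t\in[0,T]$, and $\omega$.
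\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
If all the functions $V(t,\cdot,\omega)$ lie in $\cE(n,s)$, then by~\eqref{eq:Phi} all the
functions $(\tPhi V)(t,\cdot,\omega)$ lie in $\cE(n+1,s+2)$. The claim for $n\in\{0,1\}$ follows.
Put $S_n=(3m^2)^n$ and assume the claim for $n-1$ and $n$. By~\eqref{eq:rec},
$U_{n+1}(t,\cdot,\omega)\in\cE(n+1,s)$ with
\[
  s=m^2\big(S_n+(S_n+2)+(S_{n-1}+2)\big)\le3m^2S_n=S_{n+1}.\qedhere
\]
\end{proof}

\subsection{ResNet representation of a sample}

The matrix $A$ in the next statement will be the identity for general data, and the matrix of ridge
directions for ridge sums.

\begin{proposition}[One block per evaluation]\label{prop:repr}
Let $a\in C(\R,\R)$, $k,n,s\in\N$, and $A\in\R^{k\times d}$. Suppose that $\tf=\cR_a\mathfrak f$
and $\tg(x)=(\cR_a\mathfrak g)(Ax)$ for FNNs $\mathfrak f$ and $\mathfrak g$, and put
$P=\cP(\mathfrak f)+\cP(\mathfrak g)$. Then every $h\in\cE(n,s)$ is the realization of a ResNet
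$\Psi$ with
\[
  \Param(\Psi)\le3kd+5s(k+n+1)^2P.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:repr}]
Put $D=k+n+1$ and write states in $\R^D$ as $(y,z_0,\dots,z_n)$ with $y\in\R^k$. For
$l\in\{1,\dots,n\}$, $w\in\R$, and $b\in\R^d$, consider the two updates
\begin{align}
  z_l&\leftarrow z_l+w\,(\cR_a\mathfrak g)(y+Ab),\label{eq:G}\\
  (z_{l-1},z_l)&\leftarrow\big(0,\;z_l+w\,(\cR_a\mathfrak f)(z_{l-1})\big),\label{eq:F}
\end{align}
which leave the other coordinates unchanged. Each is one residual block. The shortcut is the
identity matrix, with the diagonal entry of $z_{l-1}$ set to zero for~\eqref{eq:F}. The branch is
$\mathfrak g$ or $\mathfrak f$, with an affine map from $\R^D$ absorbed into its first layer and a
linear map to $\R^D$ absorbed into its last layer. Each of these two changes multiplies the
parameter count by at most $D$. So the block has at most $D^2+D^2P\le2D^2P$ parameters.

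We claim that for $0\le l\le n$, $s'\in\N_0$, and $h\in\cE(l,s')$ there is a list of at most $s'$
updates with the following effect: started from any state with $y=Ax$ and
$z_0=\dots=z_{l-1}=0$, it adds $h(x)$ to $z_l$ and returns all other coordinates to their initial
values. For $l=0$ take the empty list. For $l\ge1$ treat the terms of~\eqref{eq:expr} one after
another. A term $w_i\tg(x+b_i)$ is added by~\eqref{eq:G}. For a term $w_j'\tf(h_j(x))$, first run
the list for $h_j$, which places $h_j(x)$ in $z_{l-1}$. Then apply~\eqref{eq:F}, which adds the term
to $z_l$ and resets $z_{l-1}$ to zero. This proves the claim by induction on $l$.

Now take the list for $h\in\cE(n,s)$. Precede it by the linear maps $x\mapsto Ax$ and
$y\mapsto(y,0,\dots,0)$, and follow it by the projection onto $z_n$. The resulting ResNet realizes
$h$ with at most $3kd+3kD+2sD^2P+3D\le3kd+5sD^2P$ parameters.
\end{proof}

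\section{Main theorem}\label{sec:main}

\begin{theorem}[ResNet approximation of semilinear heat equations, cf.\ {\cite[Theorem~5.1]{MS}}]
\label{thm:main}
Let $T,L,B\in(0,\infty)$, $p\in[1,\infty)$, and $a,f\in C(\R,\R)$ with $\Lip(f)\le L$. For each
$d\in\N$, let $g_d\in C(\R^d,\R)$ satisfy $\abs{g_d(x)}\le B(1+\norm x)^p$ on $\R^d$, and let $u_d$
be a solution of~\eqref{eq:pde}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=3pt,topsep=3pt]
\item If Setting~\ref{set:nn} holds, then there are $\eta\in(0,\infty)$ and ResNets
$\Psi_{d,\varepsilon}$ with $\Real_a\Psi_{d,\varepsilon}\in C(\R^d,\R)$ such that, for all $d\in\N$
and $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:main}
  \Param(\Psi_{d,\varepsilon})\le\eta d^\eta\varepsilon^{-\eta},
  \qquad
  \Big[\int_{[0,1]^d}\abs{u_d(T,x)-(\Real_a\Psi_{d,\varepsilon})(x)}^2\,dx\Big]^{1/2}\le\varepsilon.
\end{equation}
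\item Suppose instead that $a$ has distinct finite limits at $\pm\infty$, that $\TV(f)<\infty$,
and that
\[
  g_d(x)=\sum_{j=1}^J\phi_j\big(\langle\alpha_j^d,x\rangle\big),
\]
where $J\in\N$, the profiles $\phi_1,\dots,\phi_J\in C(\R,\R)$ have finite total variation, and the
$\alpha^d_j\in\R^d$ are arbitrary. Then, for every $\xi>0$, the conclusion of~\textup{(i)} holds
with ResNets that satisfy
\begin{equation}\label{eq:main-sharp}
  \Param(\Psi_{d,\varepsilon})\le3Jd+C_\xi\,\varepsilon^{-(3+\xi)}
  \le(3J+C_\xi)\,d^{4+\xi}\varepsilon^{-(3+\xi)}.
\end{equation}
Here $C_\xi$ depends only on $\xi,a,T,L,J$ and on upper bounds for $\abs{f(0)}$, $\TV(f)$,
$\abs{\phi_j(0)}$, and $\TV(\phi_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi>0$. Fix an integer $m\ge7$ with $12m^2\le(m/3)^{2+\xi}$, and put
$c=2m\,e^{m^2L^2T^2/2}$. Neither number depends on $d$ or $\varepsilon$.

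We first derive a bound common to both parts. Let $d\in\N$ and $\varepsilon\in(0,1]$, and put
$g=g_d$ and $u=u_d$. Suppose that we have surrogates $\tf,\tg$ of the form in
Proposition~\ref{prop:repr} for which Setting~\ref{set:pde} holds with $\rho=\varepsilon/c$ and
some $K\ge1$. Let $n\in\N$ be minimal with $(m/3)^n\ge cK/\varepsilon$. Then
$(m/3)^n\le mcK/\varepsilon$. Since $\mu_T$ is Lebesgue measure on $[0,1]^d$ and
$e^{\beta T/2}=c/(2m)$, Tonelli's theorem and Proposition~\ref{prop:error} give
\[
  \Big(\E\int_{[0,1]^d}\abs{U_n(T,x)-u(T,x)}^2\,dx\Big)^{1/2}
  \le\frac{c}{2m}\Big(\frac{m\varepsilon}{c}+\frac{2\varepsilon}{c}\Big)\le\varepsilon.
\]
So some sample $U_n(T,\cdot,\omega)$ has $L^2([0,1]^d)$-error at most $\varepsilon$. By
Lemma~\ref{lem:size} and Proposition~\ref{prop:repr}, this sample is the realization of a ResNet
$\Psi_{d,\varepsilon}$. Using $k+n+1\le2^{n+1}k$ and the choice of $m$, we obtain
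\begin{equation}\label{eq:master}
  \Param(\Psi_{d,\varepsilon})\le3kd+20k^2P\,(12m^2)^n
  \le3kd+20k^2P\,(mcK/\varepsilon)^{2+\xi}.
\end{equation}
It remains to choose the surrogates.

For part~(i), take $\xi=1$, $k=d$, the identity matrix for $A$, and
$(\mathfrak f,\mathfrak g)=(\mathfrak f_\delta,\mathfrak g_{d,\delta})$. By~\eqref{eq:nn-acc}, $\tg$
grows at most polynomially. Under $\mu_0$, the coordinates have a common law, which does not depend
on $d$ and has finite moments of all orders. For $r>0$, the inequality
$\norm x^{2r}\le d^r\sum_i\abs{x_i}^{2r}$ therefore gives
$\int\norm x^{2r}\mu_0(dx)\le C_{r,T}\,d^{r+1}$. Hence there is $C\ge1$, independent of $d$ and
$\delta$, such that the left-hand sides in~\eqref{eq:Krho} are at most $Cd^p$ and
$Cd^{2\kappa+1}\delta$, respectively. Choose $K=Cd^p$ and
$\delta=\varepsilon/(cCd^{2\kappa+1})\in(0,1]$. Then~\eqref{eq:master} applies, and
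\eqref{eq:nn-cost} yields
\[
  \Param(\Psi_{d,\varepsilon})
  \le3d^2+20\,C_g\,d^{2+\kappa}\big(cCd^{2\kappa+1}/\varepsilon\big)^{\kappa}
  \big(mcCd^p/\varepsilon\big)^{3}.
\]
This is at most $\eta d^\eta\varepsilon^{-\eta}$ for a sufficiently large constant $\eta$.

For part~(ii), take $k=J$ and let $A$ have the rows $\alpha_1^d,\dots,\alpha_J^d$. For $N\in\N$,
apply Lemma~\ref{lem:1d} to $f$ to obtain $\mathfrak f$, and to each $\phi_j$ to obtain $\theta_j$.
The function $y\mapsto\sum_j(\cR_a\theta_j)(y_j)$ is the realization of an FNN $\mathfrak g$ of
architecture $(J,2JN,1)$. Since $\norm{\phi_j}_\infty\le\abs{\phi_j(0)}+\TV(\phi_j)$, there is
$C\ge1$, depending only on the quantities listed in the theorem, such that
\[
  \norm{g}_\infty+T\abs{f(0)}\le C,\qquad
  \norm{g-\tg}_\infty+T\norm{f-\tf}_\infty\le C/N,\qquad
  P\le CN.
\]
Choose $K=C$ and $N=\lceil cC/\varepsilon\rceil\le2cC/\varepsilon$. Then~\eqref{eq:master} applies
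and gives~\eqref{eq:main-sharp}, which implies the parameter bound in~\eqref{eq:main}.
\end{proof}

\section{Consequences and examples}\label{sec:consequences}

\begin{remark}[The theorem of Mukhammadiev and Salimova]
Theorem~\ref{thm:main} contains both parts of \cite[Theorem~5.1]{MS}. In part~(i) we have only
removed hypotheses. In part~(ii), the admissible sigmoidal activations of~\cite{MS} are continuous
and have distinct finite limits by definition, and their ridge profiles are continuous with finite
total variation. Their truncated nonlinearities are $L$-Lipschitz and constant on $(-\infty,-M_f]$
and on $[M_f,\infty)$, so that $\TV(f)\le2LM_f$. Monotonicity, differentiability, and tail
conditions for $a$ are not needed, and neither is Lipschitz continuity of the profiles. The better
dependence on $d$ in~\eqref{eq:main-sharp} comes from the boundedness of the data and from computing
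$Ax$ only once, and is not specific to the recursion~\eqref{eq:rec}.
\end{remark}

\begin{remark}[An Allen--Cahn example]
As in \cite[Remark~6.1]{MS}, let $u_d$ be a solution with values in $[-1,1]$ for the nonlinearity
$r\mapsto r-r^3$ and the initial value $g_d(x)=\tanh(\langle\alpha^d,x\rangle)$. Then $u_d$ also
solves~\eqref{eq:pde} with $f(r)=(r-r^3)\mathbf 1_{[-1,1]}(r)$. For every activation as in
Theorem~\ref{thm:main}(ii), accuracy $\varepsilon$ is therefore attained with at most
$3d+C_\xi\varepsilon^{-(3+\xi)}$ parameters.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The polynomial size bound for~\eqref{eq:pde} follows from a mean-square contraction, the variance
formula for an average, and a count of evaluations. The control variate in~\eqref{eq:rec} is what
allows a fixed number of copies in each step. We have not optimized the constants, and $C_\xi$
grows very quickly as $\xi$ tends to zero. As in~\cite{MS}, the result concerns the existence of
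networks and says nothing about training them.

\appendix

\section{Proof of the estimates for the randomized Picard map}\label{app:picard}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
(i) The case $t=0$ is clear. Fix $t\in(0,T]$ and $x\in\R^d$. By It\^o's formula
and~\eqref{eq:pde}, the process
\[
  M_s=u(t-s,x+\bW_s)+\int_0^sf\big(u(t-r,x+\bW_r)\big)\,dr
\]
is a local martingale on $[0,t)$. It is continuous on $[0,t]$ and dominated by a polynomial in
$\sup_{r\le t}\norm{\bW_r}$, which is integrable. Dominated convergence gives $M_0=\E M_t$, that is,
\[
  u(t,x)=\E\,g(x+\bW_t)+\int_0^t\E\,f\big(u(s,x+\bW_{t-s})\big)\,ds=\E\,(\Phi u)(t,x).
\]

(ii) If $x$ has law $\mu_t$ and is independent of $Z$, then $x+\sqrt{t-s}\,Z$ has law $\mu_s$ for
$0\le s\le t$. Moreover, $\tau t$ is uniform on $[0,t]$. The Lipschitz bound for $f$, independence,
and Tonelli's theorem therefore give
\begin{align*}
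  \int\E\abs{(\Phi V-\Phi V')(t,x)}^2\,\mu_t(dx)
  &\le L^2t\int_0^t\!\!\int\E\abs{(V-V')(s,y)}^2\,\mu_s(dy)\,ds\\
  &\le L^2T\,\wn{V-V'}^2\int_0^te^{\beta s}\,ds
  \le\lambda^2e^{\beta t}\,\wn{V-V'}^2,
\end{align*}
because $L^2T/\beta=\lambda^2$.

(iii) We have the pointwise bounds
\begin{align*}
  \abs{(\Phi0)(t,x)}&\le\abs{g(x+\sqrt t\,Z)}+T\abs{f(0)},\\
  \abs{(\tPhi V-\Phi V)(t,x)}&\le\abs{(\tg-g)(x+\sqrt t\,Z)}+T\norm{\tf-f}_\infty.
\end{align*}
When $x$ has law $\mu_t$, the point $x+\sqrt t\,Z$ has law $\mu_0$. Both claims now follow from the
triangle inequality, \eqref{eq:Krho}, and $e^{-\beta t}\le1$.
\end{proof}

\section{Proof of the one-dimensional approximation lemma}\label{app:1d}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
Let $a_\pm$ be the limits of $a$ at $\pm\infty$. Put $\sigma=(a-a_-)/(a_+-a_-)$,
$H=\mathbf 1_{(0,\infty)}$, and $C_a=\norm{\sigma-H}_\infty+2<\infty$.

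First let $\psi$ be continuous and nondecreasing with limits $0$ and $1$. Choose $r_1<\dots<r_N$
with $\psi(r_i)=(i-\frac12)/N$. By monotonicity, $\psi$ differs from
$\frac1N\sum_iH(\cdot-r_i)$ by at most $1/(2N)$ everywhere. Choose $\gamma>0$ such that the
intervals $(r_i-\gamma,r_i+\gamma)$ are disjoint, and then $R>0$ such that
$\abs{\sigma(Rr)-H(r)}\le1/N$ for $\abs r\ge\gamma$. Each $r\in\R$ lies in at most one of the
intervals, so
\[
  \Big|\psi(r)-\frac1N\sum_{i=1}^N\sigma\big(R(r-r_i)\big)\Big|
  \le\frac1{2N}+\frac{\norm{\sigma-H}_\infty+1}{N}\le\frac{C_a}{N}.
\]
In general, the Jordan decomposition gives $\phi=w_0+w_1\psi_1-w_2\psi_2$ with $\psi_1,\psi_2$ as
above, $w_0\in\R$, $w_1,w_2\ge0$, and $w_1+w_2=\TV(\phi)$. Replacing $\psi_1$ and $\psi_2$ by their
approximations causes an error of at most $C_a\TV(\phi)/N$. Since $\sigma$ is an affine function of
$a$, the result is the realization of an FNN of architecture $(1,2N,1)$.
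\end{proof}

\end{document}
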